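# GOLD PANNING WITHOUT DERIVATIVES: A SHORT PROOF OF MYOPIC OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GOLD PANNING algorithm of Byerly and Khashabi assigns documents to the context positions of a language model by sorting the documents by uncertainty and the positions by diagnosticity. Their main theorem says that, for symmetric detectors, the information gain matrix is anti-Monge, so the sorted assignment is optimal in each round. We give a short, self-contained proof. Up to a term that depends only on the position, each gain is a single concave decreasing function evaluated at a product. The anti-Monge inequality then follows from one use of concavity and one use of monotonicity. The proof computes no derivatives and needs no special cases. A two-document example shows that the symmetry assumption cannot be dropped.

## 1 INTRODUCTION

Language models notice relevant information more reliably at some context positions than at others (Liu et al., 2024). Byerly & Khashabi (2025) use this effect for search. They model each position as a noisy detector and reorder the documents between queries. The most informative ordering solves a maximum-weight matching problem, and their Theorem 4.2 states that sorting solves it exactly when the detectors are symmetric.

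Their proof studies the *difference* of two information gain curves as a function of the belief. Both curves are concave, but that alone says nothing about their difference. The proof therefore differentiates the difference, finds a critical point, and appeals to a second-derivative analysis that is not written out.

We avoid this analysis by viewing the two curves as rescalings of one curve. Up to a constant, their difference is the drop of that curve across an interval. As the document becomes more certain, the interval moves right and gets longer. For a concave decreasing curve, each change can only enlarge the drop.

**Our contribution is a proof of the full theorem whose analytic content is one line, Eq. 5.** Specifically: **(a)** we prove the anti-Monge property, exact one-step optimality and the $O(N\log N)$ running time, using only the shape of the binary entropy function; **(b)** we show that the accompanying comparison with random shuffling holds for symmetric detectors but fails for general ones.

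## 2 GOLD PANNING BANDITS: THE SETTING

We recall the model of Byerly & Khashabi (2025) in §2.1 and its objective in §2.2. We fix one round and suppress the time index.

### 2.1 FORMAL PROBLEM DEFINITION

**Items and hidden states.** Documents $i=1,\dots,N$ have independent hidden states $Z_i\in\{0,1\}$. The current beliefs are $b_i=\Pr(Z_i=1)\in[0,1]$.

**Detectors.** Placing document $i$ at position $j\in\{1,\dots,N\}$ produces a bit $O_{ij}$. It equals $1$ with probability $\mathrm{TPR}_j$ if $Z_i=1$, and with probability $\mathrm{FPR}_j$ if $Z_i=0$. Different positions use independent noise. The *diagnosticity* of position $j$ is $d_j=|\mathrm{TPR}_j-\mathrm{FPR}_j|$. The detector is *symmetric* if $\mathrm{TPR}_j=p_j$ and $\mathrm{FPR}_j=1-p_j$ for some $p_j\in[0,1]$. In that case $d_j=|2p_j-1|$.

### 2.2 BELIEF UPDATES AND INFORMATION GAIN

**Entropy.** Let $\mathcal H(q)=-q\log_2q-(1-q)\log_2(1-q)$, with $0\log_2 0=0$. We use three textbook facts (Cover & Thomas, 2006, Chapter 2): $\mathcal H$ is symmetric about $\frac12$, concave on $[0,1]$, and strictly decreasing on $[\frac12,1]$.

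**Objective.** Beliefs are updated by Bayes' rule. Testing document $i$ at position $j$ lowers its entropy, in expectation, by the mutual information

$$W_{ij}=\mathcal I(Z_i;O_{ij})=\mathcal H\big(b_i\mathrm{TPR}_j+(1-b_i)\mathrm{FPR}_j\big)-b_i\mathcal H(\mathrm{TPR}_j)-(1-b_i)\mathcal H(\mathrm{FPR}_j).\tag{1}$$

The right side is the entropy of $O_{ij}$ minus its conditional entropy given $Z_i$. An assignment is a permutation $\sigma\in S_N$. The pairs $(Z_i,O_{i,\sigma(i)})$ are independent, so the total information gain is

$$\mathcal G(\sigma)=\sum_{i=1}^N W_{i,\sigma(i)}.$$

An assignment is *myopically optimal* if it maximizes $\mathcal G$.

## 3 THE GOLD PANNING ALGORITHM

The algorithm starts with all beliefs equal to $\frac12$. In each round it relabels the documents and positions so that

$$\mathcal H(b_1)\ge\dots\ge\mathcal H(b_N),\qquad d_1\ge\dots\ge d_N,\tag{2}$$

breaking ties arbitrarily. It then places document $i$ at position $i$, observes the outputs and updates the beliefs. For symmetric detectors, ordering by $d_j$ is the same as ordering by $|\mathrm{TPR}_j-\frac12|$.

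## 4 THEORETICAL ANALYSIS

Byerly & Khashabi (2025) state two one-step guarantees. Their Theorem 4.1 claims that the greedy assignment gains at least as much as a random one, with no symmetry assumption. In that generality the claim is false, as we verify in Appendix A.

**Proposition 4.1** (Greedy Can Lose to Random Shuffling). *There are two detectors, one of them asymmetric, for which* GOLD PANNING *reaches with positive probability a belief state where its expected gain is strictly below that of a uniformly random assignment.*

Their second guarantee is the main theorem, which we prove at full strength.

**Theorem 4.2** (Myopic Optimality; Byerly & Khashabi, 2025, Theorem 4.2). *Let all detectors be symmetric, and label documents and positions as in Eq. 2. Then $W$ is anti-Monge:*

$$W_{ij}+W_{k\ell}\ge W_{i\ell}+W_{kj}\qquad\text{whenever } i<k \text{ and } j<\ell.\tag{3}$$

*The* GOLD PANNING *assignment maximizes $\mathcal G$ over $S_N$ and is found in $O(N\log N)$ time.*

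Symmetry enters in one place. A symmetric detector multiplies the distance from $\frac12$ by $d_j$ as we pass from the belief to the output probability, and its noise entropy does not depend on the document. All rows and columns of $W$ can therefore be compared on the same curve. The proof is in Appendix B.

Since a maximum is at least an average, Theorem 4.2 also gives the comparison with random shuffling for symmetric detectors.

## 5 RELATED WORK

**Position bias as a signal.** The model, the algorithm, the statement of Theorem 4.2 and the idea of proving it through the anti-Monge property are due to Byerly & Khashabi (2025). Their Appendix G is the closest earlier work and the only earlier proof of this theorem that we know. It needs the difference of two gain curves to be monotone on each side of $\frac12$. Completing that argument requires a derivative sign calculation over the whole range of beliefs, since a maximum at $\frac12$ does not suffice. Eq. 5 replaces the first derivative, the critical point, the second derivative and the passage to monotonicity. The main text of a later revision (Byerly & Khashabi, revised version) studies a different question, the sample complexity of a rule that sorts by belief.

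**Rearrangement and Monge matrices.** The tools we use are classical. Rearrangement inequalities for supermodular functions go back to Lorentz (1953). London (1970) treats sums $\sum_i f(a_ib_{\sigma(i)})$ with $f$ convex, which is the form that $\mathcal G$ takes after Eq. 4, up to a sign and a constant. Eq. 5 is an instance of the standard argument for composing a monotone supermodular function with a monotone convex one (see Topkis, 1998). The closing exchange argument is the usual one for Monge matrices (Hoffman, 1963; Burkard et al., 1996). The product rule for biases behind Eq. 4 is also well known. What we add is the observation that these ideas settle the theorem directly. The proof invokes none of the cited rearrangement results.

## 6 CONCLUSION

For symmetric detectors, the myopic optimality of GOLD PANNING rests on one elementary fact: a concave decreasing function drops at least as much across an interval that is longer and starts further to the right. Without symmetry, sorting by diagnosticity can do worse than shuffling. Both statements concern the gain in a single round.

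## A PROOF OF PROPOSITION 4.1

*Proof.* Take $(\mathrm{TPR}_1,\mathrm{FPR}_1)=(\frac45,\frac15)$ and $(\mathrm{TPR}_2,\mathrm{FPR}_2)=(\frac12,0)$, so that $d_1=\frac35>\frac12=d_2$. From beliefs $(\frac12,\frac12)$, the first round returns outputs $(0,1)$ with probability $\frac12\cdot\frac14$. The beliefs then become $(\frac15,1)$. At this state Eq. 1 gives $W_{21}=W_{22}=0$ and

$$W_{11}=\mathcal H(\tfrac8{25})-\mathcal H(\tfrac15)=0.182\ldots,\qquad W_{12}=\mathcal H(\tfrac1{10})-\tfrac15=0.268\ldots$$

The greedy assignment gains $W_{11}$, while a uniformly random one gains $\frac12(W_{11}+W_{12})>W_{11}$. $\square$

## B PROOF OF THEOREM 4.2

*Proof.* **Step 1: Write all gains on one curve.** Put $x_i=|b_i-\frac12|$, and let $h(s)=\mathcal H(\frac12+s)$, which is concave and strictly decreasing on $[0,\frac12]$. Since $\mathcal H(b_i)=h(x_i)$, Eq. 2 gives $x_1\le\dots\le x_N$. The output probability is $b_ip_j+(1-b_i)(1-p_j)=\frac12+(b_i-\frac12)(2p_j-1)$. Hence Eq. 1 and the symmetry of $\mathcal H$ give

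$$W_{ij}=h(x_id_j)-\mathcal H(p_j).\tag{4}$$

**Step 2: Slide the interval, then lengthen it.** Let $i<k$ and $j<\ell$. The interval $[x_id_\ell,\,x_id_j]$ has length $\delta=x_i(d_j-d_\ell)\ge0$. Since $x_i\le x_k$, we have $x_id_\ell\le x_kd_\ell$ and $x_kd_\ell+\delta\le x_kd_j\le\frac12$. Therefore

$$h(x_id_j)-h(x_id_\ell)\;\ge\;h(x_kd_\ell+\delta)-h(x_kd_\ell)\;\ge\;h(x_kd_j)-h(x_kd_\ell),\tag{5}$$

first because $h$ is concave,¹ and then because it is decreasing. Adding $\mathcal H(p_\ell)-\mathcal H(p_j)$ to both ends gives $W_{ij}-W_{i\ell}\ge W_{kj}-W_{k\ell}$, which is Eq. 3.

**Step 3: Sort.** If $\sigma$ is not the identity, then $\sigma(i)>\sigma(i+1)$ for some $i$. Swapping these two values removes one inversion and, by Eq. 3, does not lower $\mathcal G$. Repeating this leads to the identity, so $\mathcal G(\sigma)\le\mathcal G(\mathrm{id})$. The identity is the GOLD PANNING assignment, and computing it takes $2N$ scores and two sorts, hence $O(N\log N)$ time. $\square$

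---

¹ A concave function satisfies $h(u+\delta)-h(u)\ge h(v+\delta)-h(v)$ for $u\le v$ and $\delta\ge0$. This is trivial for $\delta=0$. Otherwise put $\lambda=\delta/(v+\delta-u)$ and add the defining inequalities $h(u+\delta)\ge(1-\lambda)h(u)+\lambda h(v+\delta)$ and $h(v)\ge\lambda h(u)+(1-\lambda)h(v+\delta)$.
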